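# Doubly Unbiased Estimation of Generalization Error under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, the generalization error estimator of Sugiyama and Müller is exactly unbiased, given the training inputs, when the target function is realizable. Otherwise it is only asymptotically unbiased. We ask whether the second guarantee can be made exact, on average over the inputs, without giving up the first. For linear learning methods with $p$ bounded basis functions and known input densities, we show that $p+2$ training examples suffice, with no smoothness assumption on the target. If a finite mean squared error is required, this number is sharp for every model and every pair of densities considered. For weighted least-squares learning we also find the best estimator with both properties. At realizable targets with Gaussian noise, it is minimax among all such estimators and uniformly best among the invariant ones. With only $p+1$ examples, nearly coincident inputs create an obstruction. In an affine regression example, it is present exactly when the inputs are one-dimensional.

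**Keywords:** linear regression, generalization error, covariate shift, model selection, unbiased estimation, misspecified model

## 1 Introduction

Model selection in supervised learning usually rests on an estimate of the generalization error. When the training and test inputs have different distributions, a situation called *covariate shift*, estimates designed for a common distribution are biased. The bias can be measured in two ways. One may fix the observed training inputs and average over the noise only, or one may average over the inputs too.

Existing corrections divide along this line. The modified AIC (MAIC) [13] and importance-weighted cross-validation (IWCV) [14] take the second view and allow the model to be wrong. The bias of MAIC is $o(n^{-1})$, where $n$ is the number of training examples. Leave-one-out IWCV is unbiased for the error of a learner trained on $n-1$ examples. The subspace information criterion (SIC) [16] takes the first view. It is exactly unbiased for the observed inputs, provided that the target is *realizable*, that is, contained in the model.

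Sugiyama and Müller [15] showed that SIC contains a free matrix, and chose it so that the bias also vanishes asymptotically for unrealizable targets. Their two guarantees are of unequal strength, since one is exact and the other is a limit. This suggests a question. *Is there enough freedom in SIC to make both guarantees exact, and if so, how is that freedom best used?*

For unrealizable targets, exactness must be understood on average over the inputs. Changing the target in a region without training inputs changes the generalization error but not the data. We call an estimator *doubly unbiased* if it is exactly unbiased given the inputs for realizable targets, and exactly unbiased on average for all targets (Table 1).

**Table 1:** Unbiasedness of generalization error estimators under covariate shift.

| | MAIC | IWCV | SIC | [15] | Proposed |
|---|---|---|---|---|---|
| Realizable: exact, given the inputs | No | No | Yes | Yes | Yes |
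| Unrealizable: asymptotic | Yes | Yes | No | Yes | Yes |
| Unrealizable: exact, on average | No | For $n-1$ examples | No | No | Yes |

In this paper we construct doubly unbiased estimators for linear learning methods and determine how many examples they require. For weighted least-squares learning we identify the optimal one, in a comparison that includes all measurable functions of the data. We also show that the estimator of [15] can rank two consistent learning methods in the wrong order at all large sample sizes, and that a small correction restores the right order in expectation.

Section 2 sets up the problem. Section 3 derives the estimator and states its properties. Section 4 works through three examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

The training inputs $x_1,\dots,x_n$ are drawn independently from a density $p_x$ on $\mathcal D\subset\mathbb R^d$, and $y_i=f(x_i)+\epsilon_i$. The noise terms are independent of each other and of the inputs, with mean zero and unknown variance $\sigma^2$. Test inputs have density $p_t$. Both densities are known and strictly positive, and $w=p_t/p_x$.

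We write $\mathbb E_x$ and $\mathbb E_\epsilon$ for the expectations over inputs and noise, and $\mathbb E$ for both. The symbols $x,x'$ denote independent draws from $p_x$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|^2=\mathbb E_x|\cdot|^2$. For a function $g$, let $z_g=(g(x_1),\dots,g(x_n))^\top$.

Let $\varphi=(\varphi_1,\dots,\varphi_p)^\top$ be the basis functions, and let $X$ have rows $\varphi(x_i)^\top$. The learned function is $\hat f=\varphi^\top Ly$, where the $p\times n$ *learning matrix* $L$ is a known function of the inputs. Throughout, we assume that $\varphi$ is bounded, that $n>p$, that $X$ has rank $p$ almost surely, and that

$$\|w\|<\infty,\qquad \|L\|<\infty,\qquad \|f^2\|<\infty .$$

The rank condition implies that $\varphi(x)$ lies in any given proper subspace with probability zero. Put

$$H=X(X^\top X)^{-1}X^\top,\qquad G=I-H,\qquad \hat\sigma^2=\frac{|Gy|^2}{n-p}.$$

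Let $U=\mathbb E_x[w\varphi\varphi^\top]$ and $|v|_U^2=v^\top Uv$. The optimal parameter is $\alpha^*=U^{-1}\mathbb E_x[w\varphi f]$. The generalization error $J=\int(\hat f-f)^2p_t$ differs, by constants that do not depend on $L$, from each of

$$J_0=|Ly|_U^2-2\alpha^{*\top}ULy,\qquad J_1=|Ly-\alpha^*|_U^2 .$$

We estimate $J_0$ for general $L$, as in [15]. We estimate $J_1$ when $LX=I$, which holds for every weighted least-squares method. The index $\nu\in\{0,1\}$ distinguishes these two cases.

An estimator $\tilde J$ of $J_\nu$ is **doubly unbiased** if it has the following two properties for every noise distribution.

- **(R)** $\mathbb E_\epsilon[\tilde J-J_\nu]=0$ almost surely, for every realizable $f=\alpha^\top\varphi$.
- **(U)** $\mathbb E[\tilde J-J_\nu]=0$ for every $f$.

An estimator is *invariant* if it is unchanged when $y$ is replaced by $y+X\alpha$. This is natural for $J_1$, which does not change when a function in the model is added to $f$. We write $\mathrm{MSE}_{\alpha,\sigma}(\tilde J)$ for $\mathbb E(\tilde J-J_\nu)^2$ under $f=\alpha^\top\varphi$ and $N(0,\sigma^2)$ noise. "Finite MSE" means $\mathrm{MSE}_{0,1}<\infty$.

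For any $L_u$ with $L_uX=I$, the following estimator of $J_0$ satisfies (R):

$$|Ly|_U^2-2(L_uy)^\top ULy+2\hat\sigma^2\operatorname{tr}(ULL_u^\top).\tag{1}$$

SIC takes $L_u=(X^\top X)^{-1}X^\top$. The estimator $\hat J_{SM}$ of [15] takes $L_u=(X^\top DX)^{-1}X^\top D$, where $D=\operatorname{diag}(w(x_i))$. For $J_1$, SIC has the invariant form

$$|LGy|_U^2+\hat\sigma^2\operatorname{tr}\big(U(X^\top X)^{-1}\big).\tag{2}$$

## 3 Doubly Unbiased Estimator

In this section we reduce double unbiasedness to a linear equation, solve it, and study the resulting estimator.

### 3.1 Derivation

Let $\mathcal A$ be the Hilbert space of symmetric $n\times n$ matrices $A$ that depend on the inputs and have $\|A\|<\infty$. Its inner product is $\langle A,A'\rangle=\mathbb E_x\operatorname{tr}(AA')$.

The *kernel matrix* $M[a,F]$ has diagonal entries $a(x_i)$ and off-diagonal entries $F(x_i,x_j)$. Its squared norm is $n\|a\|^2+n(n-1)\|F\|^2$. The kernel matrices with symmetric $F$ and finite norm form a closed subspace $\mathcal K\subset\mathcal A$. The orthogonal projection onto $\mathcal K$ is $\mathsf KA=M[a,F]$, where

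$$a(x)=\frac1n\sum_i\mathbb E_x[A_{ii}\mid x_i=x],\qquad F(x,x')=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E_x[A_{ij}\mid x_i=x,\,x_j=x'].$$

This subspace is relevant because it contains

$$S_{f,\sigma}=\mathbb E_\epsilon[yy^\top]=z_fz_f^\top+\sigma^2I .$$

Let $\ell_i$ be the $i$-th column of $L$, and put $\bar\ell(x)=\sum_i\mathbb E_x[\ell_i\mid x_i=x]$ and $\psi=w\varphi$. Then $\mathbb E[Ly]=\mathbb E_x[\bar\ell f]$ and $U\alpha^*=\mathbb E_x[\psi f]$. Hence

$$\mathbb E\big[J_\nu-|Ly|_U^2\big]=\langle T_\nu,S_{f,\sigma}\rangle,$$

where $T_\nu=M[0,F_\nu]$ and

$$F_\nu(x,x')=\frac{\nu\,\psi(x)^\top U^{-1}\psi(x')-\bar\ell(x)^\top\psi(x')-\psi(x)^\top\bar\ell(x')}{n(n-1)}.$$

In particular, $|Ly|_U^2+y^\top T_\nu y$ satisfies (U). Either property alone is therefore easy to obtain.

To obtain both, we start from an *initial estimator*

$$\hat J_A=|Ly|_U^2+y^\top Ay,\qquad A\in\mathcal A,$$

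which is required to satisfy (R) and, if $\nu=1$, to be invariant. The estimators (1) and (2) qualify whenever they have finite MSE. The bias of $\hat J_A$ is

$$\mathbb E[\hat J_A-J_\nu]=\langle B,S_{f,\sigma}\rangle,\qquad B=\mathsf KA-T_\nu .\tag{3}$$

The matrix $B$ involves neither $f$ nor $\sigma$.

Next define

$$\mathsf P_0A=A-HAH-\frac{\operatorname{tr}(GA)}{n-p}G,\qquad \mathsf P_1A=GAG-\frac{\operatorname{tr}(GA)}{n-p}G .$$

For fixed inputs, these are the orthogonal projections onto $\{Q:X^\top QX=0,\ \operatorname{tr}Q=0\}$ and $\{Q:QX=0,\ \operatorname{tr}Q=0\}$. Subtracting $y^\top Qy$ with such a $Q$ preserves (R). We therefore propose

$$\hat J^*=\hat J_A-y^\top(\mathsf P_\nu M)y,\qquad\text{where } M\in\mathcal K \text{ solves }\ \mathsf K\mathsf P_\nu M=B .\tag{4}$$

The correction is a sum over single examples and pairs, minus its own SIC-type estimate. All solutions $M$ give the same correction, because $\langle N,\mathsf K\mathsf P_\nu N\rangle=\|\mathsf P_\nu N\|^2$ for $N\in\mathcal K$.

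### 3.2 Unbiasedness

Some kernel matrices are annihilated by $\mathsf P_\nu$. Let $\mathcal N_0$ be the span of $I$ and the matrices $z_hz_h^\top$ with $h$ in the model. Let $\mathcal N_1$ be the closed span of $I$ and the matrices $z_hz_g^\top+z_gz_h^\top$ with $h$ in the model and $\|g\|<\infty$. Then $\mathsf P_\nu$ vanishes on $\mathcal N_\nu$. The next lemma is a quantitative converse.

**Lemma 1.** *If $n\ge p+2$, there is $\gamma\in(0,1]$ such that*

$$\|\mathsf P_\nu M\|^2\ge\gamma\operatorname{dist}(M,\mathcal N_\nu)^2\qquad\text{for all }M\in\mathcal K,\ \nu\in\{0,1\}.$$

*Let $\kappa=\sup_x\varphi(x)^\top(\mathbb E_x\varphi\varphi^\top)^{-1}\varphi(x)$. If $n\ge2+8\kappa\log n$, one may take $\gamma=1-16\kappa/n$.*

**Theorem 2.** *Let $n\ge p+2$. For every initial estimator, the equation in (4) is solved by*

$$M=\sum_{j\ge0}(\mathrm{id}-\mathsf K\mathsf P_\nu)^jB,\qquad\|M\|\le\|B\|/\gamma .\tag{5}$$

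*The estimator $\hat J^*$ is doubly unbiased and has finite MSE. If the series is stopped after $k$ terms, (R) still holds exactly, and the bias is at most $(1-\gamma)^k\|B\|\|S_{f,\sigma}\|$ in absolute value.*

No smoothness of $f$ and no stability of $L$ is needed. Under the second condition of Lemma 1, each term of the series reduces the bias bound by the factor $16\kappa/n$. This rate does not depend on the test density or the learning method.

### 3.3 Optimality

For weighted least-squares learning, the construction gives the best possible estimator.

**Theorem 3.** *Let $n\ge p+2$, $LX=I$ and $\mathbb E_x|L|^4<\infty$. Let $\hat J^*$ be obtained from (2) with $\nu=1$. For all $\alpha$ and all $\sigma>0$,*

$$\mathrm{MSE}_{\alpha,\sigma}(\hat J^*)=\mathrm{MSE}_{\alpha,\sigma}(\mathrm{SIC})+2\sigma^4\langle B,M\rangle ,\tag{6}$$

*and this value does not depend on $\alpha$. Let $\tilde J$ be any doubly unbiased estimator of $J_1$.*

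1. *For every $\sigma>0$, $\ \sup_\alpha\mathrm{MSE}_{\alpha,\sigma}(\tilde J)$ is at least (6).*
2. *If $\tilde J$ is invariant, then $\mathrm{MSE}_{\alpha,\sigma}(\tilde J)$ is at least (6) for every $(\alpha,\sigma)$. Equality holds only if $\tilde J=\hat J^*$ almost surely.*

*The same statements hold for estimating the difference in generalization error between two such learning methods, with $\hat J^*$, SIC, $B$ and $M$ replaced by their differences.*

The competitor $\tilde J$ need not be quadratic in $y$. Thus $2\sigma^4\langle B,M\rangle$ is the exact minimax price of insuring against every misspecification. By (5), it lies between $2\sigma^4\|B\|^2$ and $2\sigma^4\|B\|^2/\gamma$.

### 3.4 Effectiveness in Model Comparison

Write $\Delta$ for the difference between two learning methods. Methods that use different basis functions can be embedded in a common model. Property (U) gives $\mathbb E[\Delta\hat J^*-\Delta J]=0$, so the expected ranking is correct however close the two methods are.

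The guarantees in [15] for unrealizable targets are input-dependent. They are retained if $\hat J_{SM}$ is used as the initial estimator.

**Theorem 4.** *Fix the model and the densities, with $w$ bounded, and let $n\to\infty$. Suppose that $\mathbb E_x|(X^\top DX/n)^{-1}|^8=O(1)$ and $\Lambda=(\mathbb E_x|L|^4)^{1/4}<\infty$. Let $\hat J^*$ be obtained from $\hat J_{SM}$ with $\nu=0$. Then $\hat J^*-\hat J_{SM}$ is linear in $L$, and*

$$\mathbb E|\hat J^*-\hat J_{SM}|\le C\,(\|f^2\|+\sigma^2)\,\Lambda$$

*for large $n$, where $C$ does not depend on $n$, $L$, $f$ or $\sigma$. If $f$ and the fourth moments of the noise are bounded, then also*

$$\hat J^*=\hat J_{SM}-\mathbb E[\hat J_{SM}-J_0]+O_p(n^{-1/2}\Lambda).$$

Suppose that the entries of $L$ are uniformly $O(n^{-1})$ in fourth mean. Then $\Lambda=O(n^{-1/2})$, so the input-dependent bias remains $O_p(n^{-1/2})$, as in Lemma 1 of [15]. By the second statement, the correction equals the true, unknown bias up to $O_p(n^{-1})$. Likewise, if the entries of $\Delta L$ are $O(n^{-t})$, the input-dependent bias of the difference remains $O_p(n^{-t+1/2})$, as in Lemma 4 of [15].

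### 3.5 Relation to Other Methods

Later criteria that condition on the inputs, such as those in [18, 19], derive their unbiasedness from a correct model. Doubly robust estimators combine a regression model with importance weights, following [12]. They have been developed for risk estimation under dataset shift [10], where the guarantees are asymptotic and concern a fixed predictor.

Exact results are known for *linear* functionals. Mickey [8] obtained unbiased regression estimators by splitting the sample, and Chang, Middleton and Aronow [3] removed the bias of regression adjustment exactly. Mukerjee and Sengupta [9] minimized a model-based variance over linear design-unbiased estimators of a population total. That is the closest precursor of Theorem 3 known to us. Dereziński, Warmuth and Hsu [4] make least squares unbiased by changing the sampling scheme. Here the inputs remain independent, and the estimand is quadratic and depends on the same sample as the estimator.

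Several of our tools are classical. Minimizing the norm of a quadratic form under unbiasedness constraints is Rao's MINQUE principle [11]; see [6] for unbiased quadratic estimation in correctly specified models. The map $\mathsf K$ is a projection of Hoeffding's type [5], and (5) is an alternating projection scheme [2]. The proof of Theorem 3 combines the ideas of Bhattacharyya's bound [1] and Hunt–Stein averaging [7]. What is new, to our knowledge, is that (R) and (U) are compatible for the generalization error, the sample size at which they become so, and the optimal estimator.

### 3.6 When $n=p+1$

SIC and $\hat J_{SM}$ are already defined when $n=p+1$. There is then a single residual degree of freedom, which must serve both to estimate $\sigma^2$ and to cancel the bias. Put

$$\delta(x,x')=\min\{|\varphi(x)-\varphi(x')|,\ |\varphi(x)+\varphi(x')|\}.$$

**Theorem 5.** *Let $n=p+1$ and $\nu=0$.*

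1. *For every model and every pair of densities, there is a learning matrix for which SIC has finite MSE but no doubly unbiased estimator does.*
2. *Suppose that $p\ge2$ and $\inf_x|\varphi(x)|>0$. If an initial estimator has $B=M[a_B,F_B]$ with $\|F_B/\delta\|<\infty$, then a doubly unbiased estimator with finite MSE exists.*

The second part locates the obstruction at pairs of nearly coincident inputs. The first part shows that the sample size in Theorem 2 is sharp.

**Corollary 6.** *Fix the model, the densities and $n>p$. The following statement about $J_0$ holds if and only if $n\ge p+2$: every learning matrix that admits a finite-MSE estimator with property (R) also admits a finite-MSE doubly unbiased estimator.*

## 4 Examples

In this section we give three examples that can be worked out by hand.

### 4.1 A Constant Model

Let $\varphi\equiv1$, let $Ly=\bar y$ be the sample mean, and put $v=w-1$. Then

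$$\mathbb EJ_1=\frac{\operatorname{Var}f(x)+\sigma^2}{n}+(\mathbb E_x[vf])^2 .$$

SIC equals $\hat\sigma^2/n$ and misses the last term. For $n\ge3$, the optimal estimator of Theorem 3 is

$$\hat J^*=\frac{\hat\sigma^2}{n}+\frac{n}{(n-2)(n^2-n+2)}\sum_{i\ne j}v(x_i)v(x_j)\Big[(y_i-\bar y)(y_j-\bar y)+\frac{\hat\sigma^2}{n}\Big].$$

To check this, note that the sum is $y^\top(\mathsf P_1M[0,v\otimes v])y$. Since $\mathbb E_xv=0$, only the monomial $y_iy_j$ in the bracket contributes to the expectation. Its coefficient is

$$\Big(1-\frac1n\Big)^2+\frac1{n^2}-\frac2{n^2(n-1)}=\frac{(n-2)(n^2-n+2)}{n^2(n-1)}.$$

Hence (U) holds, and the density statement in Appendix C shows that the equation in (4) is satisfied. The factor $n-2$ displays the threshold $n\ge p+2$.

### 4.2 Two Consistent Learning Methods

Let $\varphi\equiv1$ and $p_t=p_x$. Let $g$ take the values $\pm1$ with equal probability, and let $\bar g$ be its sample mean. We compare

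$$L_1y=\bar y,\qquad L_2y=\bar y-\frac{\bar g}{n}\sum_ig(x_i)y_i .$$

For $f=g$ we have $L_2z_f=0$ and $|L_2|^2=(1-\bar g^2)/n$. Taking differences as method 2 minus method 1 gives

$$\mathbb E_\epsilon\Delta J=-\bar g^2\Big(1+\frac{\sigma^2}n\Big),\qquad \mathbb E_\epsilon\Delta\hat J_{SM}=\bar g^2\Big(1-\frac{\sigma^2}n-\frac{2(1-\bar g^2)}{n-1}\Big).$$

For large $n$, the estimator $\hat J_{SM}$ therefore prefers the worse method in expectation whenever $\bar g\ne0$. Lemma 4 of [15] compares upper bounds and does not exclude this. After the correction, $\mathbb E\Delta\hat J^*$ has the correct value $-(1+\sigma^2/n)/n$ for every $n\ge3$.

### 4.3 Affine Regression with One Spare Example

**Proposition 7.** *Let $p_x=p_t$ be uniform on $[-1,1]^d$, and let $\varphi(x)=(1,x^\top)^\top$, $n=p+1=d+2$ and $L=U^{-1}X^\top/n$. A doubly unbiased estimator of $J_0$ with finite MSE exists if and only if $d\ge2$.*

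Thus both possibilities in Theorem 5 occur for a simple bounded learning matrix.

## 5 Conclusions and Discussion

We have shown that input-dependent unbiasedness for realizable targets is compatible with exact average unbiasedness for all targets. The combination requires at most one more example than SIC, and in general that example is needed. For weighted least-squares learning, the resulting estimator is the best one with both properties.

The results have limits. The densities must be known and the basis functions bounded. Evaluating (5) requires integration over the input distribution, although it uses no outputs and any numerical approximation of $M$ preserves (R). We have not studied its numerical performance. Theorem 3 measures accuracy at realizable targets with Gaussian noise, and it concerns the correction of SIC, whereas Theorem 4 concerns the correction of $\hat J_{SM}$.

Two questions remain open. One is to find a necessary and sufficient condition on a given learning matrix when $n=p+1$. The other is to determine which nonlinear learning methods admit doubly unbiased estimators.

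## A Proof of Lemma 1

Subtracting an element of $\mathcal N_\nu$ from $M=M[a,F]$ changes neither side of the inequality. Constants $C$ do not depend on $M$.

**Existence of $\gamma$.** Put $\rho=|\mathsf P_\nu M|$ and $s=\operatorname{tr}(GM)/(n-p)$. If $X^\top c=X^\top c'=0$, then

$$c^\top(M-sI)c'=c^\top(\mathsf P_\nu M)c',\qquad (M-sI)c=(\mathsf P_0M)c.\tag{7}$$

Let $Z=(x_1,\dots,x_p)$, and let $X_Z$ and $M_Z$ be the corresponding $p\times p$ blocks. Choose $R$ such that $\Omega=\{|X_Z^{-1}|\le R\}$ has positive probability. Fix a value of $Z$ in $\Omega$ for which $k(x)=(F(x_i,x))_{i\le p}$ is square-integrable and

$$\mathbb E_x[\rho^2\mid Z]\le\|\mathsf P_\nu M\|^2/\Pr(\Omega).$$

Write $x=x_{p+1}$, $x'=x_{p+2}$ and $\lambda(x)=X_Z^{-\top}\varphi(x)$, and let $e_i$ be the standard unit vectors. The vectors

$$c=e_{p+1}-\sum_{i\le p}\lambda_i(x)e_i,\qquad c'=e_{p+2}-\sum_{i\le p}\lambda_i(x')e_i$$

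are annihilated by $X^\top$ and have norms in $[1,C]$.

By (7), both $c^\top Mc/|c|^2$ and $c'^\top Mc'/|c'|^2$ are within $\rho$ of $s$. Given $Z$, these two ratios are independent and identically distributed, so their variance is at most $2\mathbb E_x[\rho^2\mid Z]$. Subtract their common mean times $I$ from $M$. We then have $\mathbb E_x[s^2\mid Z]\le6\mathbb E_x[\rho^2\mid Z]$.

With $g=k-\frac12M_Z\lambda$, direct expansion gives

$$c^\top Mc=a(x)-2\lambda(x)^\top g(x),\qquad c^\top Mc'=F(x,x')-\lambda(x)^\top g(x')-g(x)^\top\lambda(x').$$

By (7), both functions have norm at most $C\|\mathsf P_\nu M\|$. The terms subtracted from $a$ and $F$ form an element of $\mathcal N_1$, because the components of $\lambda$ belong to the model. This proves the case $\nu=1$.

For $\nu=0$, the first $p$ coordinates of $Mc$ are $k-M_Z\lambda=g-\frac12M_Z\lambda$. By the second identity in (7), this function has norm at most $C\|\mathsf P_0M\|$. We may therefore replace $g$ by $\frac12M_Z\lambda$. The subtracted matrix then has entries $\lambda(\cdot)^\top M_Z\lambda(\cdot)$ and lies in $\mathcal N_0$.

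**The explicit value.** Change basis so that $\mathbb E_x\varphi\varphi^\top=I$. Then $|\varphi|^2\le\kappa$ and $\kappa\ge p$. We use the following form of the matrix Chernoff bound [17]. A sum of $m$ independent positive semidefinite $p\times p$ matrices, each with mean $I$ and operator norm at most $\kappa$, has an eigenvalue below $m/2$ with probability at most $pe^{-m/(8\kappa)}$. Hence, given any two of the inputs, the event $X^\top X\succeq\frac{n-2}2I$ fails with probability at most $\kappa/n$.

Let $\Pi$ be the orthogonal projection onto the model in $L^2(p_x)$. We let it act on the first argument of a kernel as $\Pi F$, and on the second as $F\Pi$. Consider $N=M[a,F]$ with $\Pi F=0$, where $F$ need not be symmetric. The $j$-th column of $X^\top N$ is

$$\varphi(x_j)a(x_j)+\sum_{i\ne j}\varphi(x_i)F(x_i,x_j).$$

Given $x_j$, the terms of the sum are independent and centered, so $\|X^\top N\|^2\le\kappa\|N\|^2$. Use $|HN|^2\le\frac2{n-2}|X^\top N|^2$ on the above event and $|HN|\le|N|$ outside it. Since each entry of $N$ depends on at most two inputs,

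$$\|HN\|^2\le\eta\|N\|^2,\qquad \eta=\frac{2\kappa}{n-2}+\frac\kappa n .$$

For $\nu=1$, we may assume that $\Pi F=F\Pi=0$ and $\mathbb E_xa=0$. Then

$$\|HMH\|^2\le\|M\|^2-\|GMG\|^2\le2\|HM\|^2\le2\eta\|M\|^2 .$$

For $\nu=0$, we may assume that $\Pi F\Pi=0$ and $\mathbb E_xa=0$. Write $M$ as the orthogonal sum of $N_1=M[a,F-\Pi F]$ and $N_2=M[0,\Pi F]$. The bound above applies to $N_1$ and to $N_2^\top$, so again $\|HMH\|^2\le2\eta\|M\|^2$.

In both cases,

$$\mathbb E_x(\operatorname{tr}GM)^2\le2n\|a\|^2+2p\|HMH\|^2\le(2+4p\eta)\|M\|^2 .$$

Therefore

$$\|\mathsf P_\nu M\|^2\ge\Big(1-2\eta-\frac{2+4p\eta}{n-p}\Big)\|M\|^2 .$$

The assumption on $n$ gives $n\ge3p$ and $n\ge29$. The factor is thus at least $1-4\eta-3/n\ge1-16\kappa/n>0$. (Q.E.D.)

## B Proof of Theorem 2

By (R), the bias (3) vanishes for all realizable $f$ and all $\sigma$. Hence $B\perp\mathcal N_0$. If $\nu=1$, the bias is also unchanged when a function $h$ in the model is added to the target. This gives $\langle B,z_hz_g^\top+z_gz_h^\top\rangle=0$ for bounded $g$, and so $B\perp\mathcal N_1$.

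On $\mathcal K$, the operator $\mathsf K\mathsf P_\nu$ is self-adjoint, has quadratic form $\|\mathsf P_\nu M\|^2$, and vanishes on $\mathcal N_\nu$. It therefore preserves the orthogonal complement of $\mathcal N_\nu$, where its spectrum lies in $[\gamma,1]$ by Lemma 1. This proves (5).

Let $Q=\mathsf P_\nu M\in\mathcal A$. For realizable $f$,

$$\mathbb E_\epsilon[y^\top Qy]=\alpha^\top X^\top QX\alpha+\sigma^2\operatorname{tr}Q=0,$$

which gives (R). For general $f$, the variable $y^\top Qy$ is integrable because $\|f^2\|<\infty$. Its mean is $\langle\mathsf KQ,S_{f,\sigma}\rangle=\langle B,S_{f,\sigma}\rangle$, which gives (U). The MSE is finite because $A-Q\in\mathcal A$. Finally, stopping after $k$ terms replaces $B$ in (3) by $(\mathrm{id}-\mathsf K\mathsf P_\nu)^kB$. (Q.E.D.)

## C Proof of Theorem 3

**Density.** The matrices $z_gz_g^\top$ with bounded $g$ span a dense subspace of $\mathcal K$. To see this, split a set $E$ into $m$ parts of equal probability and sum $z_gz_g^\top$ over their indicators $g$. As $m\to\infty$, the sum tends to $M[1_E,0]$. The closed span thus contains every $M[a,0]$, hence every $M[0,g\otimes g]$, and hence $\mathcal K$.

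**Reduction to quadratic forms.** This step applies for either $\nu$ and any $n>p$. Let $h$ be a function of the data with finite second moment under $f=\alpha^\top\varphi$ and $N(0,\sigma^2)$ noise. Define

$$q_\alpha=\frac{\mathbb E_\epsilon[h\epsilon]}{\sigma^2},\qquad Q_\alpha=\frac{\mathbb E_\epsilon[h(\epsilon\epsilon^\top-\sigma^2I)]}{2\sigma^4}.$$

The first- and second-order Hermite components of $h$ are $q_\alpha^\top\epsilon$ and $\epsilon^\top Q_\alpha\epsilon-\sigma^2\operatorname{tr}Q_\alpha$. Their mean squares are $\sigma^2\|q_\alpha\|^2$ and $2\sigma^4\|Q_\alpha\|^2$, so $Q_\alpha\in\mathcal A$.

Gaussian likelihood ratios are smooth $L^2$-valued functions of the mean, and of the variance near $\sigma^2$. Differentiating them gives three facts.

- For almost all inputs, $z\mapsto\mathbb E_\epsilon h(z+\epsilon)$ is smooth, with gradient $q_\alpha$ and Hessian $2Q_\alpha$ at $z=X\alpha$.
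- The derivative of $\mathbb E_\epsilon h$ with respect to $\sigma^2$ is $\operatorname{tr}Q_\alpha$.
- For bounded $g$, the coefficient of $t^2$ in $\mathbb Eh$ under the target $f+tg$ is $\langle Q_\alpha,z_gz_g^\top\rangle$.

Now let $h=\tilde J-\hat J_A$, where $\tilde J$ is doubly unbiased. By (R), applied on a countable dense set of parameters, the first two facts give $X^\top Q_\alpha X=0$ and $\operatorname{tr}Q_\alpha=0$. By (U) and (3), the third gives $\langle Q_\alpha+B,z_gz_g^\top\rangle=0$. With the density statement, we obtain

$$\mathsf P_0Q_\alpha=Q_\alpha,\qquad \mathsf KQ_\alpha=-B.\tag{8}$$

**The MSE of $\hat J^*$.** Put $W=L^\top UL$. For realizable $f$, the error of (2) is $\epsilon^\top A\epsilon$, where

$$A=GWG+\frac{\operatorname{tr}(HW)}{n-p}G-W .$$

This matrix satisfies $\operatorname{tr}A=0$ and $\mathsf P_1A=0$. The error of $\hat J^*$ is $\epsilon^\top(A-\mathsf P_1M)\epsilon$, so its MSE is $2\sigma^4(\|A\|^2+\|\mathsf P_1M\|^2)$. Since $\|\mathsf P_1M\|^2=\langle B,M\rangle$, this is (6).

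**The lower bound.** We may assume that $R=\sup_\alpha\mathrm{MSE}_{\alpha,\sigma}(\tilde J)$ is finite. The error of $\tilde J$ is $h+\epsilon^\top A\epsilon$, so Bessel's inequality gives

$$\sigma^2\|q_\alpha\|^2+2\sigma^4\|A+Q_\alpha\|^2\le R\qquad\text{for all }\alpha.\tag{9}$$

Let $\bar Q_\tau$ be the average of $Q_\alpha$ over $\alpha\sim N(0,\tau^2I)$. The Jacobian of $q_\alpha$ in $\alpha$ is $2Q_\alpha X$. Gaussian integration by parts, which is justified for almost all inputs by (9), yields

$$2\bar Q_\tau X=\tau^{-2}\,\mathbb E_\alpha[q_\alpha\alpha^\top],\qquad\text{so}\qquad\|\bar Q_\tau X\|=O(1/\tau).$$

The matrices $\bar Q_\tau$ are bounded in $\mathcal A$. Let $Q$ be a weak limit along a sequence $\tau\to\infty$. It satisfies (8), $QX=0$ and $2\sigma^4\|A+Q\|^2\le R$. In particular, $\mathsf P_1Q=Q$, so $Q\perp A$. Moreover,

$$\langle Q+\mathsf P_1M,\mathsf P_1M\rangle=\langle\mathsf K(Q+\mathsf P_1M),M\rangle=0 .$$

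Consequently,

$$R\ge2\sigma^4\big(\|A\|^2+\|\mathsf P_1M\|^2+\|Q+\mathsf P_1M\|^2\big),$$

which proves part 1.

If $\tilde J$ is invariant, neither its MSE nor $Q_\alpha$ depends on $\alpha$, and the inequality in part 2 follows. Equality forces $Q_\alpha=-\mathsf P_1M$ and the vanishing of every other Hermite component of $h$. That is, $\tilde J=\hat J^*$.

For the difference of two learning methods, the same argument applies with $A$, $B$ and $M$ replaced by their differences. (Q.E.D.)

## D Proof of Theorem 4

We first show that $\|B\|\le C\Lambda/n$. With $\hat U=X^\top DX/n$,

$$UL_u-X^\top D/n=(U-\hat U)\hat U^{-1}X^\top D/n .$$

In eighth mean, $|U-\hat U|=O(n^{-1/2})$ and $|\hat U^{-1}|=O(1)$. Also $|X^\top D/n|\le Cn^{-1/2}$. The displayed matrix is therefore $O(n^{-1})$ in fourth mean. The last term of (1) contributes $2\operatorname{tr}(ULL_u^\top)G/(n-p)$ to $A$, and this has norm $O(\Lambda/n)$. Hence $\|A-A'\|\le C\Lambda/n$, where

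$$A'=-(L^\top X^\top D+DXL)/n .$$

For $N=M[a,F]\in\mathcal K$, put $\mu(x)=\mathbb E_{x'}[\psi(x')F(x,x')]$. Then

$$\langle A'-T_0,N\rangle=-2\,\mathbb E_x\sum_i\ell_i^\top\xi_i,\qquad \xi_i=\frac1n\sum_j\psi(x_j)N_{ij}-\mu(x_i).$$

Given $x_i$, the terms with $j\ne i$ are independent with mean $\mu(x_i)$. Thus

$$\sum_i\|\xi_i\|^2\le C\big(\|a\|^2/n+\|F\|^2\big)\le C\|N\|^2/n^2 .$$

The Cauchy–Schwarz inequality gives $\|\mathsf KA'-T_0\|\le C\Lambda/n$, and hence $\|B\|\le C\Lambda/n$.

For large $n$, Lemma 1 and (5) give $\|M\|\le2\|B\|$ and $\|M-B\|\le C\|B\|/n$. The first bound of the theorem follows from $|y^\top(\mathsf P_0M)y|\le|M||y|^2$. Linearity holds because $A$ and $T_0$ are linear in $L$.

For the second bound, let $\hat\beta=(X^\top X)^{-1}X^\top y$ and write

$$y^\top(\mathsf P_0M)y=y^\top My-\hat\beta^\top X^\top MX\hat\beta-\hat\sigma^2\operatorname{tr}(GM).$$

Terms with disjoint indices are independent, so $y^\top My$ and each entry of $X^\top MX$ have variance at most $Cn\|M\|^2$. The entries of $X^\top MX$ have mean zero because $M\perp\mathcal N_0$. The mean of $y^\top My$ differs from the bias (3) by at most $\|M-B\|\|S_{f,\sigma}\|=O(\|B\|)$. Finally, $|\operatorname{tr}(GM)|\le\sqrt n|M|$, and $\hat\beta$ and $\hat\sigma^2$ are $O_p(1)$. The correction therefore equals the bias plus $O_p(\sqrt n\|B\|)$. (Q.E.D.)

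## E Proofs of Theorem 5 and Corollary 6

When $n=p+1$, we have $G=cc^\top$ for a unit vector $c$, and

$$|\mathsf P_0N|=\sqrt2\,|HNc| .$$

Thus $\mathsf P_0N=0$ exactly when $c$ is an eigenvector of $N$. Let $N_{12}=e_1e_2^\top+e_2e_1^\top$.

**Part 1.** Take $L=\theta U^{-1}X^\top$, where $\theta$ is a square-integrable scalar function of the inputs. SIC then has $A=2\theta(nG-I)\in\mathcal A$. Denote the matrix in (3) by $B_\theta$. If a doubly unbiased estimator with finite MSE exists, (8) gives

$$|\langle B_\theta,N\rangle|\le\|Q_0\|\,\|\mathsf P_0N\|\qquad\text{for all }N\in\mathcal K.\tag{10}$$

Choose $v\ne0$ in the support of $\varphi(x)$. Since the inputs have a density, there are sets $E_k\subset\{|\varphi-v|\le1/k\}$ with positive probabilities $\pi_k\to0$. Let $M_k=M[0,1_{E_k}\otimes1_{E_k}]$.

This matrix vanishes unless at least two inputs lie in $E_k$, and three or more do so with probability $O(\pi_k^3)$. If exactly $x_1$ and $x_2$ lie in $E_k$, then $M_k=N_{12}$. Almost surely $v,\varphi(x_3),\dots,\varphi(x_n)$ form a basis. In that case $c\to\pm(e_1-e_2)/\sqrt2$ uniformly over $x_1,x_2\in E_k$, and the limit is an eigenvector of $N_{12}$ with eigenvalue $-1$. Dominated convergence gives

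$$\|\mathsf P_0M_k\|=o(\pi_k),\qquad \|c^\top M_kc\|^2=\Big(\binom n2+o(1)\Big)\pi_k^2 .$$

Now $\langle A,M_k\rangle=2n\,\mathbb E_x[\theta\,c^\top M_kc]$, while

$$|\langle T_0,M_k\rangle|=2\big|\mathbb E_x[\bar\ell1_{E_k}]^\top\mathbb E_x[\psi1_{E_k}]\big|\le C\|\theta\|\,\pi_k\|\psi1_{E_k}\|=o(\pi_k)\|\theta\| .$$

The linear functionals

$$\theta\mapsto\frac{\langle B_\theta,M_k\rangle}{\|\mathsf P_0M_k\|+\pi_k/k}$$

therefore have norms tending to infinity. By the uniform boundedness principle they are unbounded at some $\theta$, and (10) fails for that $\theta$.

**Part 2.** We show that from each $M\in\mathcal K$ one can subtract an element of $\mathcal N_0$ so that the remainder $M[a,F]$ satisfies

$$\|a\|+\|\delta F\|\le C\|\mathsf P_0M\|.\tag{11}$$

This suffices. Since $B\perp\mathcal N_0$, it gives $|\langle B,M\rangle|\le C\|\mathsf P_0M\|$. The Riesz representation theorem then provides $Q$ in the closure of $\mathsf P_0\mathcal K$ with $\mathsf KQ=B$. As in Appendix B, $\hat J_A-y^\top Qy$ is doubly unbiased with finite MSE.

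Draw $p+3$ independent inputs, called anchors, and two further inputs $x,x'$. For a subset $V$ of these points, let $M_V$ be the kernel matrix evaluated on $V$. Put

$$\rho^2=\sum_{|V|=p+1}|\mathsf P_0M_V|^2,$$

where each projection uses the design matrix of $V$. Let $\Omega$ be an event of positive probability on which all $p\times p$ minors of the anchors' design matrix are bounded away from zero. Fix anchors in $\Omega$ for which the conditional mean of $\rho^2$ is at most $C\|\mathsf P_0M\|^2$. Since $p\ge2$, the lines spanned by the anchors' feature vectors make pairwise angles of at least $2\omega$, for some $\omega>0$ depending only on $\Omega$. We use two estimates.

*(a) Let $S$ be a set of $p+1$ anchors whose lines make angles of at least $\omega$ with $\varphi(x)$. Then $|a(x)|+\sum_{z\in S}|F(x,z)|\le C(\rho+|M_S|)$.*

For $(a_0,g)\in\mathbb R\times\mathbb R^S$, consider the matrices

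$$\mathsf P_0\begin{pmatrix}a_0&g_V^\top\\ g_V&0\end{pmatrix},\qquad V\subset S,\ |V|=p,$$

on the point sets $\{x\}\cup V$. Suppose that they all vanish. Write $\varphi(x)=\sum_{z\in V}\lambda_z\varphi(z)$. The eigenvector condition for $c\propto(1,-\lambda)$ gives $g_V=-s_V\lambda$, where $s_V$ is the eigenvalue. Hence $\sum_{z\in V}g_z\varphi(z)$ is a multiple of $\varphi(x)$ for every $V$.

Summing over $V$ shows that $\sum_{z\in S}g_z\varphi(z)$ is also such a multiple. By subtraction, so is each $g_z\varphi(z)$. Thus $g=0$, and then $s_V=0$ and $a_0=0$. The linear map from $(a_0,g)$ to these matrices is therefore injective. It depends continuously on feature vectors ranging over a compact set, so it is uniformly bounded below. This proves (a).

*(b) On $x,x'$ and any $p-1$ anchors, $|\mathsf P_0N_{12}|\ge\delta(x,x')/C$.*

The eigenvalues of $N_{12}$ are $1,-1,0$. The quantity $|HN_{12}c|^2$ is their variance under the weights given by the squared eigencomponents of $c$. Let $u$ be the largest eigencomponent. Then $|u|^2\ge1/3$ and $|c-u|^2\le3|HN_{12}c|^2$. Since $X^\top c=0$, we get $|X^\top u|\le C|HN_{12}c|$. On the other hand, $u$ is either a multiple of $e_1\pm e_2$ or supported on the anchors. In each case $|X^\top u|\ge\delta/C$, which proves (b).

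It follows from (b) that $\delta|F(x,x')|$ is at most $C$ times the sum of $\rho$ and the absolute values of the other entries of that $(p+1)\times(p+1)$ matrix.

Now let $S_0$ be the first $p+1$ anchors. Subtract an element of $\mathcal N_0$, depending only on the anchors, so that $M_{S_0}=\mathsf P_0M_{S_0}$. Apply (a) to the two remaining anchors and then (b) to this pair. All entries among the anchors are then at most $C\rho$.

Each of $\varphi(x)$ and $\varphi(x')$ makes an angle smaller than $\omega$ with at most one anchor line. Hence some set of $p+1$ anchors satisfies the hypothesis of (a) for both points. Applying (a), and then (b) with anchors from this set, gives $|a(x)|+\delta|F(x,x')|\le C\rho$. Squaring and integrating proves (11).

**Corollary 6.** Necessity is part 1. For sufficiency, let $\tilde J$ have finite MSE and satisfy (R). Apply the first two facts of Appendix C to $h=\tilde J-|Ly|_U^2$ at $\alpha=0$ and $\sigma=1$. They give $\operatorname{tr}Q_0=0$ and $\alpha^\top X^\top Q_0X\alpha=-2\alpha^\top ULX\alpha$ for all $\alpha$. Thus $\hat J_{Q_0}$ is an initial estimator, and Theorem 2 applies. (Q.E.D.)

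## F Proof of Proposition 7

Start from SIC, for which $A=2(G-I/n)$ and $F_B$ is bounded. Here $\delta$ is comparable to $|x-x'|$.

**The case $d\ge3$.** We have $\|1/\delta\|<\infty$, so part 2 of Theorem 5 applies.

**The case $d=2$.** Now $\mathbb E_x\delta^{-1}<\infty$, so it suffices to strengthen (11) to $\|\delta^{1/2}F\|\le C\|\mathsf P_0M\|$. Only pairs with $|x_1-x_2|\le1/100$ need attention. Given such a pair, consider the event that

- $x_4$ is at distance at least $1/2$ from $x_1$ and at least $1/10$ from the line through $x_1$ and $x_2$;
- $x_3=\beta_1x_1+\beta_2x_2+\beta_4x_4$, with $\beta_1+\beta_2+\beta_4=1$ and all $\beta_i\in[1/4,1/2]$.

The first condition has probability at least $1/2$. The second selects a fixed fraction of a triangle of area at least $|x_1-x_2|/20$. The event thus has probability at least $\delta/C$.

On this event, $c\propto(\beta_1,\beta_2,-1,\beta_4)$, so $|\mathsf P_0N_{12}|\ge1/C$. All other pairs of inputs are at least $1/10$ apart. Hence

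$$|F(x_1,x_2)|\le C\Big(|\mathsf P_0M|+\sum_i|a(x_i)|+\sum_{i<j,\ (i,j)\ne(1,2)}|(\delta F)(x_i,x_j)|\Big).$$

Squaring, integrating over the event and using (11) gives the claim.

**The case $d=1$.** Here $c\propto(x_2-x_3,\ x_3-x_1,\ x_1-x_2)$, so

$$|(N_{12}+I)c|\le\min\Big\{2,\ \frac{\sqrt3\,|x_1-x_2|}{|x_3-x_1|}\Big\}.$$

Integrating over $x_3$ has two consequences. First,

$$\mathbb E_x\big[|\mathsf P_0N_{12}|^2\mid x_1,x_2\big]\le C|x_1-x_2| .$$

Second, as $x'-x\to0$,

$$F_B(x,x')=\mathbb E_x[2c_1c_2\mid x_1=x,\,x_2=x']+\frac{1+3xx'}3\longrightarrow x^2-\frac23$$

uniformly in $x$. Hence $\mathbb E_x[F_B^2/|x-x'|]=\infty$.

Suppose that a doubly unbiased estimator with finite MSE exists, and let $Q=Q_0$ be as in (8). Since $\mathsf P_0Q=Q$, we have $2|Q_{12}|\le|Q||\mathsf P_0N_{12}|$, and likewise for the other pairs. The identity $\mathsf KQ=-B$ and the conditional Cauchy–Schwarz inequality then give

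$$\mathbb E_x\big[F_B^2/|x-x'|\big]\le C\|Q\|^2<\infty,$$

a contradiction. (Q.E.D.)
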